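# Sharp lower bounds on the number of analytic free energies that determine revised system integrated information in noisy binary networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Tanabe recently showed that one expected free energy does not determine the revised system integrated information $\varphi_s$ of integrated information theory (IIT). Here we find how many free energies are needed. We consider all networks of $n\ge2$ conditionally independent binary units with strictly positive transition probabilities, evaluated as whole systems in a fixed state. The free energies may be any real-analytic functionals of the transition probabilities, chosen in advance and combined by an arbitrary rule. We prove that determining $\varphi_s$ requires exactly $n2^n$ functionals, the number of parameters of the network. For networks that agree with an inverting noisy permutation network in both homogeneous states, merely deciding whether $\varphi_s>0$ requires exactly $n(2^n-2)$. A corresponding exact count holds for every strongly connected wiring with self-inputs. Worst-case approximation is almost as demanding. For fixed $0<\delta<1$ and sufficiently large $n$, any $n2^n-2^{\delta n}$ or fewer functionals take identical values on two networks, of which one has $\varphi_s\le2(\log_2n)^2/n$ and the other has the largest possible value, $\log_2n-\log_2\log_2n+o(1)$ ibits. Infinite families obey the same bounds, with their number replaced by their differential rank. An analytic free-energy description that determines $\varphi_s$ on this class therefore identifies the entire mechanism locally, at generic networks.

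KEYWORDS: Integrated information theory; Free energy principle; Active inference; Identifiability; Lower bounds

## I. INTRODUCTION

Integrated information theory (IIT) measures how far the causal power of a system resists division into parts [1–3]. The free-energy principle and active inference summarize a system by functionals of its predictions [4,5]. For a Markov network, both kinds of quantity are computed from one transition matrix. Simulations have found that they can covary [6,7], and a bridge based on maximum caliber has been proposed [8].

Several counterexamples limit such bridges. Feedforward systems can reproduce the behavior of integrated ones [9,10], and Portillo and Soler-Toscano have examined when this remains possible with noise [11]. He et al. showed that input–output experiments and partial recordings can leave $\varphi_s$ undetermined [12]. Closest to the present work, Tanabe constructed noisy permutation networks that share their one-step prediction in a homogeneous state but differ in $\varphi_s$ [13]. This excludes a relation $\varphi_s=f(G)$ for the corresponding expected free energy $G$.

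Each of these examples defeats a particular set of observations. Tanabe's networks, for instance, can be told apart from a suitable inhomogeneous state, and Ref. [13] leaves richer models with interventions, policies, and longer horizons open. One might therefore hope for a relation

$$\varphi_s=F(G_1,\ldots,G_m) \tag{1}$$

with a moderate number of well-chosen free energies. We ask how small $m$ can be when the $G_j$ are real analytic in the transition probabilities and fixed in advance, while $F$ is arbitrary.

We obtain three results for networks of $n\ge2$ conditionally independent binary units with strictly positive transition probabilities. First, fix any strongly connected wiring with self-inputs, and require the predictions in both homogeneous states to be those of an inverting noisy permutation network. Deciding whether $\varphi_s>0$ then takes as many functionals as there are remaining parameters (Theorem 1). Second, on the class of all networks, the least $m$ in Eq. (1) is exactly $n2^n$ (Theorem 2). Third, for fixed $0<\delta<1$ and large $n$, no estimate based on $n2^n-2^{\delta n}$ functionals improves on the worst-case error of a constant guess by more than $o(1)$ ibits (Theorem 3).

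The proofs use two ingredients of Ref. [13]: surprisal coordinates, and the type of three-block partition that is optimal for a noisy cycle. Together they show that, near a disconnected network, the integrated networks form a polyhedral cone whose walls involve nearly every parameter. We then show that too few analytic functionals always admit a symmetry that carries part of such a cone outside it. This step is related to Rabin's theorem on testing simultaneous positivity [14–16].

## II. THEORETICAL BACKGROUND

### A. Revised system integrated information

We follow Refs. [2,3], with the partition labels of Ref. [13]. Logarithms are to base 2, $[n]=\{1,\ldots,n\}$, and $\mathbf 0$ and $\mathbf 1$ are the homogeneous states. Let $u_i(x)\in(0,1)$ be the probability that unit $i$ flips when the network is in state $x\in\{0,1\}^n$. The transition kernel is

$$T(y|x)=\prod_{i:\,y_i\ne x_i}u_i(x)\prod_{i:\,y_i=x_i}[1-u_i(x)]. \tag{2}$$

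The networks thus form the open cube $\Omega=(0,1)^{n2^n}$. The candidate system is the whole network, and its current state is $\mathbf 1$. Any other current state reduces to this one by relabeling unit values.

Put $Z(y)=\sum_xT(y|x)$ and $\alpha(x)=T(\mathbf 1|x)/Z(\mathbf 1)$. The specified effect $y^*$ and cause $x^*$ maximize, respectively,

$$i^e_{\rm spec}(y)=T(y|\mathbf 1)\log\frac{2^nT(y|\mathbf 1)}{Z(y)},\qquad i^c_{\rm spec}(x)=\alpha(x)\log[2^n\alpha(x)]. \tag{3}$$

The function $t\log(2^nt)$ increases wherever it is positive. Hence a unique maximizer of $T(\mathbf 1|x)$ is the unique specified cause. With $p=T(y^*|\mathbf 1)$ and $\alpha=\alpha(x^*)$, the intrinsic information is

$$ii=\min\{-\log p,\ -\log\alpha,\ i^e_{\rm spec}(y^*),\ i^c_{\rm spec}(x^*)\}. \tag{4}$$

A directed partition $\theta$ divides $[n]$ into at least two blocks, each labeled $C$, $E$, or $B$. Unit $i$ retains the inputs in a set $A_i=A_i(\theta)$. This set consists of the unit's own block, together with all $C$ blocks if $i$ lies in an $E$ block. We identify partitions that have the same sets $A_i$.

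The partitioned kernel $T^\theta$ replaces each $u_i$ by its uniform average over the inputs outside $A_i$. The loss across $\theta$ is

$$\varphi(\theta)=\min\left\{p\left|\log\frac{T(y^*|\mathbf 1)}{T^\theta(y^*|\mathbf 1)}\right|_+,\ \alpha\left|\log\frac{T(\mathbf 1|x^*)}{T^\theta(\mathbf 1|x^*)}\right|_+\right\}, \tag{5}$$

where $|t|_+=\max\{t,0\}$. The minimum-information partition (MIP) minimizes $\varphi(\theta)/M_\theta$, with $M_\theta=\sum_i(n-|A_i|)$, and

$$\varphi_s=\min\{ii,\ \varphi(\theta_{\rm MIP})\}. \tag{6}$$

None of our results depends on how ties between states or partitions are resolved.

Every partition has some $A_i\ne[n]$, and $j\in A_i$ implies $A_j\subseteq A_i$. All connections entering $A_i$ from outside are therefore severed. Consequently, every partition severs an edge of any strongly connected wiring, and

$$M_\theta\ge|A_i|\,(n-|A_i|)\quad\text{for every }i. \tag{7}$$

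### B. Free energies as analytic functionals

Consider a fixed finite protocol that prepares a state and then updates the network, possibly clamping units or cutting connections along the way. Each outcome probability is a polynomial in the $u_i(x)$, and it is either identically zero or positive throughout $\Omega$. Let $Q$ be the resulting state distribution. For a fixed observation model and full-support preferences $C_S$, the expected free energy

$$G=D_{\rm KL}[Q\,\|\,C_S]+E_QH[P(O'|S')] \tag{8}$$

is therefore real analytic on $\Omega$. So are outcome-risk forms, sums over finite horizons, softmax policy probabilities, entropies, and mutual informations. The same is true of variational free energies under exact inference, which equal surprisals.

Sufficiently many of these quantities determine the network. The $n2^n$ optimized variational free energies

$$F_{i,x}=-\log u_i(x) \tag{9}$$

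do so, each being the surprisal of a flip of unit $i$ after $x$ is prepared. So do $(n+1)2^n$ fully observed one-step expected free energies. Indeed, from any state $x$, the values for uniform preferences and for preferences proportional to $2^{y_i}$ differ by $P(y_i=1|x)-\log(3/2)$.

### C. Scope of the lower bounds

Let $\mathcal G$ be a finite or infinite family of real-analytic functions on a connected open subset of $\mathbb R^d$. Its *rank* is the largest dimension, over all points, of the span of the differentials $dG$, $G\in\mathcal G$. The rank is at most the number of members, and it cannot increase under an analytic substitution of variables. If it equals $d$, then some $d$ members form local coordinates on a dense open set.

Two networks are *$\mathcal G$-twins* if every member of $\mathcal G$ takes the same value on both. The family *determines* a quantity if all twins agree on that quantity. This is Eq. (1) with no restriction on $F$. In particular, minimization over policies is covered when the free energy of each policy is included in $\mathcal G$.

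If the rank $r$ is less than $d$, there is an analytic vector field $V$ on the whole domain such that

$$V\not\equiv0,\qquad VG\equiv0\quad\text{for all }G\in\mathcal G. \tag{10}$$

To see this, choose members $G_1,\ldots,G_r$ and number the variables so that $\det\partial(G_1,\ldots,G_r)/\partial(z_1,\ldots,z_r)\not\equiv0$. Then set $Vf=\det\partial(G_1,\ldots,G_r,f)/\partial(z_1,\ldots,z_{r+1})$.

## III. PARTITION LOSSES IN SURPRISAL COORDINATES

### A. Coordinates on the space of networks

For $b\in\{0,1\}$ and $i\in A\subseteq[n]$, let $a_i^b(A)$ be the mean of $u_i(x)$ over the states with $x_j=b$ for all $j\in A$. For fixed $i$ and $b$, index the states with $x_i=b$ by the sets $\{j:x_j=b\}$. Then $a_i^b(A)$ is an average over the supersets of $A$, so the linear map $u\mapsto a$ is triangular and invertible. Define the surprisal differences

$$\ell_i^b(A)=\log a_i^b([n])-\log a_i^b(A). \tag{11}$$

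These vanish for $A=[n]$, and we write $\ell$ for the vector of the other $n(2^n-2)$ values. Together with the $2n$ numbers $u_i(\mathbf 0)$ and $u_i(\mathbf 1)$, they form global analytic coordinates on $\Omega$.

Whenever $x^*=y^*=\mathbf 0$, Eq. (5) becomes

$$\varphi(\theta)=\min\{p\,|L^1_\theta(\ell)|_+,\ \alpha\,|L^0_\theta(\ell)|_+\},\qquad L_\theta^b(\ell)=\sum_i\ell_i^b(A_i(\theta)). \tag{12}$$

The $L^b_\theta$ are distinct nonzero linear forms with coefficients 0 and 1. Because the specified cause is opposite to the current state, the cause and effect forms involve disjoint coordinates.

### B. Three-block partitions isolate every coordinate

For a nonempty proper subset $A$, let $\theta_A$ have blocks $A$ and $A^c$, labeled $C$ and $E$. Then $L^b_{\theta_A}=\sum_{j\in A}\ell^b_j(A)$, and in particular $\ell_i^b(\{i\})=L^b_{\theta_{\{i\}}}$.

For $i\in A$ and $2\le|A|<n$, let $\theta_{i,A}$ have blocks $A\setminus\{i\}$, $\{i\}$, and $A^c$, labeled $C$, $E$, and $B$. Unit $i$ retains $A$, and every other unit retains only its own block. Hence

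$$\ell_i^b(A)=L^b_{\theta_{i,A}}-L^b_{\theta_{A\setminus\{i\}}}-L^b_{\theta_{A^c}}. \tag{13}$$

The forms $L_\theta^b$ therefore span all linear forms in $\ell$.

### C. The cone of integrated networks

Fix $1/2<\eta<1$, and let $T^0$ be the disconnected network with $u_i(x)\equiv\eta$. It has $\ell=0$ and $Z\equiv1$. Its specified states are uniquely $x^*=y^*=\mathbf 0$, and $ii>0$. These last two properties persist in a neighborhood $\mathcal U\subset\Omega$ of $T^0$. By Eqs. (6) and (12), on $\mathcal U$,

$$\varphi_s>0\iff\ell\in K,\qquad K=\{\ell:\ L^b_\theta(\ell)>0\text{ for all }\theta,b\}. \tag{14}$$

The open cone $K$ contains the positive orthant. By Eq. (13), its closure contains no line.

## IV. INTEGRATED AND NONINTEGRATED TWINS

### A. Analytic functions near the vertex of a cone

The product $z_1z_2$ cannot detect the positive quadrant, because it is invariant under $z\mapsto-z$. Appendix A proves that every analytic family of deficient rank has a comparable symmetry.

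**Twin lemma.** *Let the linear forms $g_1,\ldots,g_J$ span the dual of $\mathbb R^d$, and suppose that they are simultaneously positive at some point. Let $\mathcal G$ be a family of real-analytic functions of rank less than $d$ on an open ball $U$ about the origin. Then there are a nonempty open set $O\subset U$ and an analytic diffeomorphism $\Psi$ of $O$ onto an open subset of $U$ such that, for all $z\in O$ and $G\in\mathcal G$,*

$$G(\Psi(z))=G(z),\qquad\min_jg_j(\Psi(z))<0<\min_jg_j(z). \tag{15}$$

### B. Fixing the predictions and the wiring

Let $\Omega_\eta$ consist of the networks with $u_i(\mathbf 0)=u_i(\mathbf 1)=\eta$ for all $i$. In both homogeneous states, their one-step predictions are those of a noisy permutation network of reliability $\eta$ with inverted outputs. They therefore already share the expected free energy used in Ref. [13].

Let $\Gamma$ be a strongly connected wiring in which unit $i$ has the input set $N_i$, with $i\in N_i$. Let $\Omega_\eta(\Gamma)\subset\Omega_\eta$ consist of the networks in which each $u_i$ depends only on the units in $N_i$. This is an open cube of dimension

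$$d(\Gamma)=\sum_i\left(2^{|N_i|}-2\right). \tag{16}$$

Its image in the coordinates $\ell$ lies in the linear space $W$ defined by the equations $\ell_i^b(A)=\ell_i^b(A\cup N_i^c)$. For each $i$ and $b$ these equations leave $2^{|N_i|-1}-1$ free values, so $\dim W=d(\Gamma)$. The image is therefore an open neighborhood of the origin in $W$.

The restrictions of the $L^b_\theta$ span the dual of $W$, by Sec. III B. They are also simultaneously positive somewhere on $W$. At the point $\ell_i^b(A)=|N_i\setminus A|$, the form $L^b_\theta$ counts the edges of $\Gamma$ severed by $\theta$, and there is at least one.

### C. Main nonequivalence theorem

**Theorem 1.** *Let $n\ge2$ and $1/2<\eta<1$, and let $\Gamma$ be strongly connected with a self-input at every unit. Every real-analytic family $\mathcal G$ of rank less than $d(\Gamma)$ on $\Omega_\eta(\Gamma)$ has twins $T,T'\in\Omega_\eta(\Gamma)$ with*

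$$\varphi_s(T')=0<\varphi_s(T). \tag{17}$$

*In both twins, every edge of $\Gamma$ is an actual dependence. Conversely, $d(\Gamma)$ optimized variational free energies determine $\varphi_s$ on $\Omega_\eta(\Gamma)$.*

*Proof.* Apply the twin lemma to the forms $L_\theta^b$ on a ball in $W$ that is small enough to correspond to networks in $\mathcal U\cap\Omega_\eta(\Gamma)$. By Eq. (14), every pair $z,\Psi(z)$ satisfies Eq. (17). The networks in which some edge has no effect lie in finitely many proper affine subspaces of the cube, a closed nowhere dense set. Since $\Psi$ is a diffeomorphism between open sets, we can choose $z$ so that both networks avoid this set. For the converse, use Eq. (9) once for each free parameter. ∎

For complete wiring the threshold is $n(2^n-2)$, which is 18 for three units and 10220 for ten. For $n\ge3$ it exceeds $(n-1)2^n$. Thus the one-step expected free energies from *every* initial state, under any $n-1$ preference distributions, cannot decide whether a network is integrated.

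The nonintegrated twin is strongly connected. Its $\varphi_s$ vanishes because some partition raises the probability of a specified transition.

## V. EXACT THRESHOLD FOR THE VALUE OF INTEGRATED INFORMATION

On the whole of $\Omega$, Theorem 1 leaves $2n$ parameters unaccounted for. The differentiation terms supply them when the value of $\varphi_s$ is required.

Suppose that $\mathcal G$ determines $\varphi_s$ on $\Omega$ and has rank less than $n2^n$. Take $V$ as in Eq. (10). Then $\varphi_s$ is constant along the trajectories of $V$. Call an analytic function $f$ on $\Omega$ a *branch* if it equals $\varphi_s$ on some nonempty open set. On that set $Vf=0$, and analytic continuation gives

$$Vf\equiv0\ \text{on }\Omega\quad\text{for every branch }f. \tag{18}$$

We exhibit enough branches to force $V\equiv0$.

### A. Differentiation-limited branches

For $c\in\{0,1\}^n$, consider the cycle in which unit $i$ takes the value $x_{i-1}\oplus c_i$ with probability $\eta'>1/2$, with indices modulo $n$. Here $Z\equiv1$. The specified states are the noise-free image $y$ and preimage $x$ of $\mathbf 1$, and both are unique. Each ranges over all states as $c$ varies.

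As in Ref. [13], severing an edge replaces one factor $\eta'$ by $1/2$. Every partition loss and both specification terms are therefore at least $(\eta')^n\log(2\eta')$. For $\eta'$ close to 1 this exceeds the differentiation $-n\log\eta'$. In a neighborhood of such a cycle,

$$\varphi_s=\min\{-\log T(y|\mathbf 1),\ -\log\alpha(x)\}. \tag{19}$$

The two terms are equal at the cycle. Varying one $u_i(x')$ with $x'\notin\{x,\mathbf 1\}$ moves $Z(\mathbf 1)$ in either direction and leaves $T(y|\mathbf 1)$ and $T(\mathbf 1|x)$ fixed. Each term is thus strictly the smaller on some open set, so both are branches.

It follows that $VT(y|\mathbf 1)=V\alpha(x)=0$ for all $x$ and $y$. Taking $x=y=\mathbf 1$ gives $VZ(\mathbf 1)=0$. Since $u_i(\mathbf 1)$ is the sum of $T(y|\mathbf 1)$ over the states with $y_i=0$, we obtain

$$Vu_i(\mathbf 1)=0,\qquad VT(\mathbf 1|x)=0\quad\text{for all }i,x. \tag{20}$$

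### B. Partition-limited branches

Choose a network in $\mathcal U$ whose $\ell$ lies in the relative interior of a facet of $\overline K$. Any form $L^b_\theta$ that vanishes there vanishes on the whole facet. Distinct forms with coefficients 0 and 1 are not proportional, so exactly one form vanishes and all others are positive.

At nearby networks with $\ell\in K$, the corresponding $\theta$ is the unique MIP, and its loss is smaller than $ii$. Hence $T(\mathbf 0|\mathbf 1)L_\theta^1$ or $\alpha(\mathbf 0)L_\theta^0$ is a branch, according to the value of $b$. The field $V$ annihilates both prefactors by Sec. V A, so it annihilates the facet form. The facet forms span all linear forms in $\ell$, because $\overline K$ contains no line. Therefore

$$V\ell=0. \tag{21}$$

### C. Recovery of all parameters

By inverting the triangular map of Sec. III A, the ratios $u_i(x)/u_i(\mathbf 1)$ for $x_i=1$ and $u_i(x)/u_i(\mathbf 0)$ for $x_i=0$ are functions of $\ell$ alone. Equations (20) and (21) thus give $Vu_i(x)=0$ whenever $x_i=1$.

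Now let $x$ be the state whose only zero is at unit $i$. Then $T(\mathbf 1|x)=u_i(x)\prod_{j\ne i}[1-u_j(x)]$, and Eq. (20) gives $Vu_i(x)=0$. The ratios extend this to $u_i(\mathbf 0)$, and then to every state with $x_i=0$. Thus $V\equiv0$, contradicting Eq. (10). Together with Eq. (9), this proves the following result.

**Theorem 2.** *For $n\ge2$, every real-analytic family that determines $\varphi_s$ on $\Omega$ has rank $n2^n$. The least number of real-analytic functionals that determine $\varphi_s$ on $\Omega$ is exactly $n2^n$, and optimized variational free energies attain it.*

## VI. FAILURE OF APPROXIMATION IN LARGE SYSTEMS

### A. Range of the revised measure

Let $\Lambda=\Lambda_n$ be the positive solution of

$$\Lambda(1+2^\Lambda)=n. \tag{22}$$

Then $\Lambda_n<\log n$ and $\Lambda_n=\log n-\log\log n+o(1)$. Writing $\alpha=2^{-r}$ in Eq. (4) gives

$$\varphi_s\le\min\{r,\ 2^{-r}(n-r)\}\le\Lambda_n. \tag{23}$$

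This is the crossing of differentiation and specification studied by Mayner et al. [3]. The value $\Lambda_4\approx1.21$ appears in Ref. [12].

We now construct twins that span almost this whole range. Fix $0<\delta<1$, and choose $0<\beta<1/2$ with binary entropy $h_2(\beta)<\delta$. Throughout this section, $n$ is sufficiently large in terms of $\delta$ and $\beta$. Set

$$k=\lfloor\beta n\rfloor,\qquad p=2^{-\Lambda}=\frac{\Lambda}{n-\Lambda},\qquad\eta=p^{1/n}. \tag{24}$$

Thus $p>1/n$, $p\to0$, and $\eta\to1$.

### B. A network in which all partitions tie

For $1/3\le c\le2$, put $\rho=n^{-c/n}$ and

$$u_i(x)=\eta\,\rho^{\#\{j:\ x_j\ne x_i\}}. \tag{25}$$

This network lies in $\Omega_\eta$. Averaging over one input multiplies $a_i^b$ by $(1+\rho)/2$, so

$$\ell_i^b(A)=\lambda(n-|A|),\qquad L^b_\theta=\lambda M_\theta,\qquad\lambda=\log\frac2{1+\rho}. \tag{26}$$

Uniformly in $c$, we have $\rho\to1$ and $\lambda\sim c\log n/(2n)$. Using also $(1+\rho)/2\ge\sqrt\rho$, we obtain

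$$\frac{\log n}{7n}\le\lambda\le\frac{\log n}n. \tag{27}$$

If $x$ contains $w$ ones, then $T(\mathbf 1|x)$ equals

$$\tau_w=(\eta\rho^w)^{n-w}(1-\eta\rho^{n-w})^w=p\left[\frac{\rho^{n-w}(1-\eta\rho^{n-w})}{\eta}\right]^w\le\frac{p}{(4\eta^2)^{w}}. \tag{28}$$

It is therefore uniquely maximal at $x=\mathbf 0$.

We next show that $Z(\mathbf 1)=\sum_w\binom nw\tau_w$ crosses 1 as $c$ varies. For $c=1/3$, the term $w=2$ is asymptotic to $pn^{4/3}/2$, which diverges.

For $c=2$, we have $\rho^{n/2}=1/n$. A term with $w\le n/2$ is then at most $p\,2^w/w!$. A term with $j=n-w<n/2$ is at most $(1-\eta\rho^j)/j!\le[1-\eta+j(1-\rho)]/j!$. Hence $Z(\mathbf 1)\le e^2p+e(2-\eta-\rho)$, which tends to zero. Thus

$$Z(\mathbf 1)>1\ \text{at }c=1/3,\qquad Z(\mathbf 1)<1\ \text{at }c=2. \tag{29}$$

### C. A family with maximal intrinsic information

Call a set $A$ *balanced* if $k\le|A|\le n-k$. Call a pair $(i,A)$ with $i\in A\ne[n]$ *padded* if $A$ is not balanced and $(i,A)\ne(1,\{1\})$. Within $\Omega_\eta$, write

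$$\ell_i^b(A)=\lambda(n-|A|)+z_i^b(A). \tag{30}$$

First set $z_i^b(A)=\varepsilon$ on padded pairs and $z_i^b(A)=0$ otherwise. By compactness, a sufficiently small $\varepsilon>0$ gives a valid network for every $c\in[1/3,2]$. It also preserves Eq. (29) and the unique maximum of $T(\mathbf 1|x)$ at $\mathbf 0$. By continuity we can fix $c$ so that $Z(\mathbf 1)=1$. Since $\ell^0=\ell^1$, the network is invariant under complementing all units, and so $Z(\mathbf 0)=1$ as well.

We now let the balanced coordinates vary and preserve these two equalities by adjusting the padded coordinates $z^1_2(\{2\})$ and $z^0_2(\{2\})$. Let $v$ be the state in which only unit 2 is on, and let $\bar v$ be its complement. With all other coordinates fixed, these two coordinates change only $u_2(v)$ and $u_2(\bar v)$, respectively. At the network just constructed,

$$\frac{\partial(Z(\mathbf 1),Z(\mathbf 0))}{\partial(u_2(v),u_2(\bar v))}=\begin{pmatrix}-P&R\\R&-P\end{pmatrix},\qquad P=\prod_{j\ne2}u_j(v),\quad R=\prod_{j\ne2}[1-u_j(v)]. \tag{31}$$

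For small $\varepsilon$, each $u_j(v)$ with $j\ne2$ is close to $\eta\rho$ and exceeds $1/2$. Hence $P>R$, and the matrix is invertible.

The implicit function theorem now gives an analytic family in $\Omega_\eta$, parametrized by the balanced coordinates near zero. Throughout this family, $Z(\mathbf 0)=Z(\mathbf 1)=1$, $z_1^b(\{1\})=0$, every padded coordinate exceeds $\varepsilon/2$, and $x^*=\mathbf 0$.

In particular $\alpha=p$, and both specifications of $\mathbf 0$ equal $p(n-\Lambda)=\Lambda$. For $y\ne\mathbf 0$, the inequality $Z(y)\ge T(y|\mathbf 1)$ gives

$$i^e_{\rm spec}(y)\le nT(y|\mathbf 1)\le np\,\frac{1-\eta}\eta=np\,(2^{\Lambda/n}-1)\le p\Lambda<\Lambda. \tag{32}$$

Thus $y^*=\mathbf 0$ uniquely, and $ii=\Lambda$ throughout the family.

### D. Reduction of the MIP problem to a cone

For small balanced coordinates, Eqs. (12) and (30) give

$$\frac{\varphi(\theta)}{M_\theta}=p\lambda+\frac p{M_\theta}\min_bL_\theta^b(z). \tag{33}$$

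There are three kinds of partition.

1. The partition $\theta_{\{1\}}$ has $L^b_\theta(z)=0$ and $M_\theta=n-1$.
2. A partition for which some $(i,A_i)$ is padded has $L^b_\theta(z)>0$ for both $b$, once the parameter neighborhood is small enough. It is never the MIP.
3. Every remaining partition will be called *critical*. It has a balanced $A_i$, so $M_\theta\ge k(n-k)$ by Eq. (7). Its $L^b_\theta(z)$ are nonempty sums of balanced coordinates.

The critical forms are all positive on the positive orthant. If $k<|A|\le n-k$, the three partitions in Eq. (13) are all critical. The span of the critical forms therefore has dimension

$$d\ge2\sum_{j=k+1}^{n-k}j\binom nj\ge n2^n-4n\sum_{j\le k}\binom nj\ge n2^n-4n\,2^{h_2(\beta)n}>n2^n-2^{\delta n}. \tag{34}$$

Restrict the parameters to a linear complement of the common kernel of these forms. On this $d$-dimensional space the forms satisfy the hypotheses of the twin lemma. Take a ball about the origin small enough that all the preceding statements hold and $|L^b_\theta(z)|<\Lambda$ for every critical $\theta$. Any analytic family of rank at most $n2^n-2^{\delta n}$ then has twins $T,T'$ in this ball, as in Eq. (15).

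At $T$ all critical forms are positive, so the MIP is $\theta_{\{1\}}$. Equations (24) and (27) give

$$\varphi_s(T)\le p\lambda(n-1)\le\frac{\Lambda\log n}{n-\Lambda}\le\frac{2(\log n)^2}n. \tag{35}$$

At $T'$ some critical form is negative, so every MIP is critical. By Eq. (27), $\lambda k(n-k)>n$ for large $n$. Hence

$$\varphi(\theta_{\rm MIP})>p(n-\Lambda)=\Lambda=ii, \tag{36}$$

and $\varphi_s(T')=\Lambda$. We have proved the third result.

**Theorem 3.** *For every $0<\delta<1$ there is an $n_0$ with the following property. If $n\ge n_0$, every real-analytic family on $\Omega$ of rank at most $n2^n-2^{\delta n}$ has twins with*

$$\varphi_s(T)\le\frac{2(\log n)^2}n,\qquad\varphi_s(T')=\Lambda_n=\max_\Omega\varphi_s. \tag{37}$$

Any estimate computed from such a family has worst-case error at least $\Lambda_n/2-(\log n)^2/n$. The constant guess $\Lambda_n/2$ has error at most $\Lambda_n/2$.

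## VII. DISCUSSION

### A. Relation to previous nonequivalence results

The predictive row held fixed in Ref. [13] is an analytic family of rank $n$. Theorem 1 holds both homogeneous rows and the wiring fixed, and then defeats any further analytic family below the number of remaining parameters. This requires a larger class than the permutation networks, which form only finitely many one-parameter families.

In the feedforward constructions [9–11] and in Ref. [13], the nonintegrated system is not strongly connected. The twins of Theorem 1 have the same causal graph, so appending that graph to the list of free energies does not remove the obstruction.

He et al. analyzed the jumps of $\varphi_s$ at changes of MIP and the sampling cost of certification near them [12]. Theorem 3 uses the same kind of jump, at a network where $(1-o(1))n2^n$ independent jump surfaces meet. The resulting ambiguity persists even when the functionals are known exactly.

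### B. Relation to real-analytic geometry

Rabin's theorem states that a decision tree with analytic sign tests needs depth $d$ to recognize an orthant of $\mathbb R^d$ [14–16]. The twin lemma differs in matching the full values of the functions, at points strictly inside and strictly outside the cone.

Its use of leading monomials follows the approach of Grigoriev, Karpinski, and Smolensky [16] and parallels the theory of fans in real algebraic geometry [17]. The invariance of first integrals under the semisimple part of a vector field is a standard fact of Poincaré–Dulac theory [18]. Convergence comes from Artin's approximation theorem [19].

### C. Limitations and open directions

Analyticity cannot be replaced by smoothness in the twin lemma. Let $\xi(t)=e^{-1/t}$ for $t>0$ and $\xi(t)=0$ otherwise. The single smooth function $\prod_{\theta,b}\xi(L^b_\theta)$ decides whether $\varphi_s>0$ on $\mathcal U$. Similarly, a hard minimum over policies cannot be counted as one functional, and an optimum over a restricted variational family is covered only if it is analytic. Functionals chosen adaptively from earlier exact values are not treated.

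The theorems concern the worst case. The twins of Theorems 1 and 3 may be extremely close to each other, and the positive value in Theorem 1 may be small. The results are consistent with correlations over typical networks [6,7], and they do not address restricted models such as logistic units. They concern whole-system $\varphi_s$, without the exclusion postulate or the full cause–effect structure.

Two quantitative questions remain. We have not optimized $n_0$ in Theorem 3. On the whole of $\Omega$, we locate the number of analytic functionals needed to decide $\varphi_s>0$ only between $n2^n-2n$ and $n2^n$.

## VIII. CONCLUSIONS

For noisy binary networks and real-analytic functionals fixed in advance, the insufficiency of one expected free energy extends to any $n2^n-1$ free energies, and it fails at $n2^n$. Deciding only whether the system is integrated saves at most $2n$ functionals. In large systems, improving on a constant guess by any fixed amount in the worst case still requires $n2^n-2^{o(n)}$ of them. Within this setting, a free-energy description that yields $\varphi_s$ exactly must have as many independent components as the transition mechanism itself.

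## APPENDIX A: PROOF OF THE TWIN LEMMA

We use the following case of Artin's theorem [19, Theorem 1.2]. Suppose that a finite system $F(t,v)=0$ of convergent real power series has a formal power-series solution $\hat v(t)$ with $\hat v(0)=0$. Then it has a convergent solution $v(t)$ with $v(0)=0$.

### 1. Coordinates adapted to the cone

The polyhedral cone $\{g_j\ge0\text{ for all }j\}$ has nonempty interior and contains no line. It therefore has a chain of faces $\{0\}=F_0\subset F_1\subset\cdots\subset F_d$ with $\dim F_k=k$. Choose $e_k$ in the relative interior of $F_k$, and use $e_1,\ldots,e_d$ as a basis. Then

$$g_j(z)=\sum_kc_{jk}z_k,\qquad c_{jk}\ge0. \tag{A1}$$

For each $k$, some $g_j$ vanishes on $F_{k-1}$ but not on $F_k$. The first nonzero coefficient of that form is $c_{jk}$.

### 2. A monomial substitution

Take $V$ from Eq. (10), and write

$$z_1\cdots z_d\,V=\sum_kf_k(z)\,z_k\,\partial/\partial z_k. \tag{A2}$$

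The vector-valued Taylor series $f=(f_1,\ldots,f_d)$ is nonzero. Let $\mu$ be its least exponent in the lexicographic order that compares the last entry first. Choose an integer $N>\max_k\mu_k$, and define $z=\pi(t)$ by

$$z_1=t_1,\qquad z_k=z_{k-1}^Nt_k\quad(k\ge2). \tag{A3}$$

The map $\pi$ is an analytic diffeomorphism of $(\mathbb R\setminus\{0\})^d$ onto itself, and it preserves the positive orthant.

The exponent of $t_j$ in $z^\nu$ is $\sum_{l\ge j}N^{l-j}\nu_l$. Let $\nu\ne\mu$ occur in $f$, and let $k$ be the last index at which they differ, so that $\nu_k>\mu_k$. For $j>k$, the exponents of $t_j$ in $z^\nu$ and $z^\mu$ agree. For $j\le k$, the former exceeds the latter by at least

$$N^{k-j}-(N-1)\sum_{l=j}^{k-1}N^{l-j}=1. \tag{A4}$$

Consequently $f(\pi(t))=\pi(t)^\mu\tilde f(t)$, where $\tilde f$ is convergent and $\tilde f(0)\ne0$.

Put $h_1=\tilde f_1$ and $h_k=\tilde f_k-N\tilde f_{k-1}$ for $k\ge2$, and define

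$$D=\sum_kh_k(t)\,t_k\,\partial/\partial t_k,\qquad\omega=h(0)\ne0. \tag{A5}$$

Induction on $k$ gives $Dz_k=\tilde f_kz_k$. By the chain rule, $\pi^\mu D(G\circ\pi)=(z_1\cdots z_dVG)\circ\pi=0$. Hence $D(G\circ\pi)=0$ for every $G\in\mathcal G$.

### 3. A formal sign symmetry

The subgroup $\Sigma$ of $\mathbb R$ generated by $\omega_1,\ldots,\omega_d$ is nonzero, finitely generated, and torsion free. It is therefore free abelian and has a nontrivial homomorphism $\chi:\Sigma\to\{\pm1\}$. Put $\sigma_k=\chi(\omega_k)$. At least one $\sigma_k$ equals $-1$.

Let $R_m$ be the algebra of real power series in $t$ modulo terms of degree greater than $m$. We have $Dt^\nu=(\nu\cdot\omega)t^\nu$ plus terms of higher degree. Thus $D$ induces a triangular derivation of $R_m$ with eigenvalues in $\Sigma$. Decompose $R_m$ into the generalized eigenspaces $E_\gamma$ of $D$. The identity

$$(D-\gamma-\gamma')^r(ab)=\sum_{s=0}^r\binom rs\,[(D-\gamma)^sa]\,[(D-\gamma')^{r-s}b] \tag{A6}$$

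shows that $E_\gamma E_{\gamma'}\subseteq E_{\gamma+\gamma'}$. The linear map $S_m$ that multiplies each $E_\gamma$ by $\chi(\gamma)$ is therefore an algebra automorphism. It fixes the kernel of $D$, which contains the truncation of every $G\circ\pi$.

The projections onto generalized eigenspaces are polynomials in $D$. Since $D$ preserves the ideal generated by $t_k$, so does $S_m$. In $R_1$ we have $Dt_k=\omega_kt_k$, and hence $S_1t_k=\sigma_kt_k$.

Truncation from $R_{m+1}$ to $R_m$ commutes with $D$, so it intertwines $S_{m+1}$ and $S_m$. Passing to the limit gives formal series

$$\hat\psi_k(t)=t_k[\sigma_k+\hat v_k(t)],\qquad\hat v_k(0)=0, \tag{A7}$$

such that each $S_m$ is substitution of $\hat\psi$ for $t$. Thus $G\circ\pi\circ\hat\psi=G\circ\pi$ as formal series, for every $G\in\mathcal G$.

### 4. Convergence

Consider the convergent series

$$F_G(t,v)=(G\circ\pi)\big(t_1(\sigma_1+v_1),\ldots,t_d(\sigma_d+v_d)\big)-(G\circ\pi)(t). \tag{A8}$$

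The ring of convergent power series is Noetherian, so finitely many $F_G$ generate the ideal generated by all of them. They have the formal solution $\hat v$. Artin's theorem gives a convergent solution $v(t)$ with $v(0)=0$, which then solves every equation $F_G=0$.

Set $\psi_k(t)=t_k[\sigma_k+v_k(t)]$. The derivative of $\psi$ at the origin is invertible. Choose a ball $U_0$ about the origin on which $\psi$ is a diffeomorphism, all $|v_k|<1$, and both $\pi$ and $\pi\circ\psi$ take values in $U$. Each function $G\circ\pi\circ\psi-G\circ\pi$ is analytic on $U_0$ and has zero Taylor series at the origin. It therefore vanishes on $U_0$.

### 5. Position of the twins

Let $t\in U_0$ have positive coordinates. Then so does $z=\pi(t)$, and all $g_j(z)>0$ by Eq. (A1).

Put $z'=\pi(\psi(t))$, and let $k$ be the first index with $\sigma_k=-1$. Equation (A3) gives $z'_k<0$. Choose a form $g_j$ whose first nonzero coefficient is $c_{jk}$. For $l>k$, the ratio $z'_l/z'_k$ is a nonconstant monomial in $\psi(t)$. Hence

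$$g_j(z')=z'_k\,[c_{jk}+O(|t|)]<0 \tag{A9}$$

once $U_0$ is small enough. Taking $O=\pi(U_0\cap(0,\infty)^d)$ and $\Psi=\pi\circ\psi\circ\pi^{-1}$ proves Eq. (15). ∎
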